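# Structure learning from unbalanced groups with hidden confounders

Claude

*Autonomous unpublished manuscript*

**Abstract:** Treatment and control groups can differ through confounders that were never measured, and these create false edges in the networks estimated for both groups. Peluso and Mira (2026) proved posterior ratio consistency of the two Directed Acyclic Graphs (DAGs) for a fixed number of nodes and observed, linear confounders. They left hidden confounders as an open problem. We add a conjugate Wishart layer to their prior and prove a finite-sample version of their result under hidden confounding. The confounders may be nonlinear, of unknown number and of arbitrary strength, and they enter through a single index $\zeta$. For bounded-degree graphs with $q$ nodes, unknown ordering and $m$ residual degrees of freedom, the posterior identifies the true Markov equivalence classes once the signal exceeds a constant multiple of $\sqrt{\log q/m}+\zeta$. No procedure, Bayesian or not, has a smaller detection boundary. With $r$ linear confounders spread over the network, $\zeta$ is at most of order $r/\min(m,q)$, whatever their strength.

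**MSC2020 subject classifications:** Primary 62F15; secondary 62H22, 62C20.

**Keywords and phrases:** Directed acyclic graphs, hidden confounders, minimax optimality, posterior consistency, structure learning.

## 1. Introduction

A comparison between the gene or protein networks of treated and untreated patients can reveal how a therapy acts. In observational studies the groups also differ in other respects. Some, such as age, are recorded. Others, such as cell composition or laboratory batch, often are not. An unrecorded variable that moves many responses together makes them dependent, and a structure learning method will report this dependence as edges.

Bayesian theory for Gaussian DAGs has mostly assumed that such variables are absent. Cao et al. [5] prove high-dimensional consistency for the DAG-Wishart prior [3] with a known ordering, and Peluso and Consonni [14] make the prior compatible across equivalent graphs. Zhou and Chang [23] treat an unknown ordering under a strong beta-min condition, and Chang and Taskin [8] study several DAGs with a common ordering. Peluso and Mira [15] introduce covariates through a Normal-DAG-Wishart prior. Their Proposition 4, our starting point, gives posterior ratio consistency for the control and treatment graphs at fixed $q$. They conjecture an extension to growing $q$, and in their Section 5 raise the problem of missing confounders.

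The closest work on that problem uses two stages. Frot et al. [13] remove a low-rank term, following Chandrasekaran et al. [7], and then search over DAGs. Fan et al. [12] remove a bounded number of pervasive factors, with entrywise covariance error of order $\sqrt{\log q/n}+q^{-1/2}$. Agrawal et al. [1] insert estimates of pervasive confounding into a nonlinear DAG score. Shah et al. [17] allow much weaker linear factors, with bounds that involve the spectrum of the confounding covariance. We know of no high-dimensional graph consistency theorem for a posterior that integrates over hidden confounding.

We prove such a theorem, with no assumption on the rank, spectrum, distribution or functional form of the confounding. Matching lower bounds show that the resulting detection boundary is minimax optimal. The main difficulty is that integrating over the confounding destroys the factorization of the marginal likelihood over nodes, so that an error in one part of the graph affects all the others. We control this effect by combining the two full conditional distributions into a contraction.

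Section 2 presents the model and the prior, and Section 3 the results. Examples are in Section 4 and conclusions in Section 5. All proofs are in the Supplementary Material at the end of the paper.

## 2. Model development

### 2.1. A potential outcome model with hidden confounders

Unit $i$ has a response $y_i\in\mathbb R^q$ with $q\ge2$, observed covariates $x_i$, a treatment label $z_i\in\{0,1\}$, and unobserved features $h_i$ of any dimension. We observe $y_i=y_i(z_i)$, where
$$y_i(k)=B_k^\top x_i+f_k(x_i,h_i)+\varepsilon_i(k),\qquad k=0,1,$$
and $f_k$ is an arbitrary unknown function. The model of [15] has $f_k=0$.

All probabilities are conditional on $(x_i,h_i,z_i)_{i\le n}$. Given these, the errors $\varepsilon_i(z_i)$ are independent $N_q(0,\Sigma_{z_i})$, and $\Sigma_k$ is Markov with respect to a DAG $\mathcal D_k^0$. Treatment may therefore depend on the hidden features in any way. The sample may also have been matched on estimated propensity scores.

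Let $Y_k$ and $X_k$ collect the $n_k$ units of group $k$, and put $m_k=n_k-\operatorname{rank}(X_k)\ge1$. Let the columns of $O_k$ be an orthonormal basis of the orthogonal complement of the column space of $X_k$. A flat prior on $B_k$ reduces the data to the $m_k\times q$ matrix
$$R_k=O_k^\top Y_k=F_k+E_k .$$
Here $F_k$ is a fixed unknown matrix, and the rows of $E_k$ are independent $N_q(0,\Sigma_k)$.

We write $e_j$ for the coordinate vectors, $\|\cdot\|$ for the Euclidean or operator norm, $\|\cdot\|_F$ for the Frobenius norm and $\|\cdot\|_{\max}$ for the largest absolute entry.

**Definition 2.1** (Confounding index). For an $m\times q$ matrix $F$,
$$\zeta(F)=\frac1m\max_{j}\min_{b\in\mathbb R^q}\Big\{\|Fe_j-Fb\|^2+(m+q)\|b\|^2\Big\}.\tag{1}$$
We set $\zeta_k=\zeta(F_k)$.

The index is small if the confounding of each node is either weak or well approximated by a diffuse combination of the confounding of all nodes. Solving the minimization shows that $m\zeta(F)$ is the largest diagonal entry of
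$$A_0=F^\top\{I+FF^\top/(m+q)\}^{-1}F.$$
Up to scaling, it is the largest ridge leverage score of $F$ [2].

For a DAG $\mathcal D$, let $\mathrm{pa}_j$ and $\mathrm{fa}_j=\mathrm{pa}_j\cup\{j\}$ be its parent and family sets, $|\mathcal D|$ its number of edges and $[\mathcal D]$ its Markov equivalence class. Let $\mathcal G_d$ be the set of DAGs in which each node has at most $d$ neighbours, where $d\ge1$.

A node is *discrepant* between $\mathcal D$ and $\mathcal D_k^0$ in either of two cases:

- it belongs to a pair that is adjacent in exactly one of the two graphs;
- it is the middle node of a triple that is unshielded in both graphs and a v-structure in exactly one.

Let $\Delta_k(\mathcal D)$ count the discrepant nodes. Two DAGs are equivalent if and only if they share skeleton and v-structures [22], so $\Delta_k$ vanishes exactly on $[\mathcal D_k^0]$. With $M_{jj|J}$ denoting a Schur complement, put
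$$K_k(\mathcal D)=\sum_j\log(\Sigma_k)_{jj|\mathrm{pa}_j}-\log|\Sigma_k|\ \ge 0 .$$
This is twice the Kullback–Leibler divergence from $N_q(0,\Sigma_k)$ to the model $\mathcal D$. For some $\kappa\ge2$ and $\lambda_k\in(0,1]$ we assume the following.

**(A1)** $\mathcal D_k^0\in\mathcal G_d$, and the eigenvalues of $\Sigma_k$ lie in $[1/\kappa,\kappa]$.

**(A2)** For all $\mathcal D\in\mathcal G_d$, $\ \Delta_k(\mathcal D)\le\kappa\{K_k(\mathcal D)/\lambda_k^2+|\mathcal D|-|\mathcal D_k^0|\}$.

The number $\lambda_k$ is the signal strength. Lemma 1 shows that restricted strong faithfulness [21] with margin $\lambda'$ implies (A2) with $\lambda_k=\lambda'/(2d)$. For fixed $q$, with $d=q-1$ and $\kappa\ge q$, (A2) holds for some $\lambda_k>0$ exactly when $[\mathcal D_k^0]$ is the unique sparsest Markov representation of $\Sigma_k$ [16].

### 2.2. Prior structure

Suppose that the hidden features acted linearly, with residual design $Z$, and that their coefficients had the centred matrix Gaussian prior of [15] with row precision $Q$. Integrating out the coefficients would give a matrix Gaussian law with row covariance $I+ZQ^{-1}Z^\top$. Since $Z$ is missing, we treat the row covariance as a parameter. Independently for the two groups, we take
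$$R_k\mid W_k,\Omega_k\sim N_{m_k,q}(0,W_k^{-1},\Omega_k^{-1}),\qquad W_k\sim\mathrm{Wishart}_{m_k}(\nu_k,I/\nu_k),\qquad \nu_k=\frac{m_k+q}{\alpha},$$
where $\alpha$ is a small constant and $\mathbb EW_k=I$.

This is a working model: the data follow Section 2.1. Row covariances were used to represent confounding by Stegle et al. [19], and the marginal law of $R_k$ given $\Omega_k$ is a matrix $t$ distribution [11].

Given $\mathcal D_k$, the matrix $\Omega_k=LD^{-1}L^\top$ has the compatible DAG-Wishart prior of [14, 15], with fixed $a>2$ and $g>0$. That is, $L_{jj}=1$, column $j$ of $L$ is supported on $\mathrm{fa}_j$, and independently over $j$,
$$g/D_{jj}\sim\chi^2_{a+|\mathrm{pa}_j|-2},\qquad L_{\mathrm{pa}_j,j}\mid D_{jj}\sim N(0,D_{jj}I/g).$$

For the graphs we take
$$p(\mathcal D_0,\mathcal D_1)\propto\theta_0^{|\mathcal D_0|}\theta_1^{|\mathcal D_1|},\qquad \theta_k=\sqrt{m_k}\,e^{-m_k\tau_k^2/2},\tag{2}$$
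on any set $\mathcal S\subseteq\mathcal G_d\times\mathcal G_d$ that contains the true pair. Both the independent and the nested Bernoulli priors of [15] have this form. The *class-level* version of (2) divides each weight by the number of equivalent pairs in $\mathcal S$, so that every pair of classes is counted once, as in [23].

Finally, the joint prior of graphs and parameters is conditioned on
$$\Omega_0,\Omega_1\in\mathcal O=\{\Omega:(4\kappa)^{-1}I\preceq\Omega\preceq4\kappa I\}.$$

Apart from this truncation, both conditional updates are conjugate. Dropping the group index,
$$W\mid\Omega,\mathcal D,R\sim\mathrm{Wishart}_m\big(\nu+q,\ (\nu I+R\Omega R^\top)^{-1}\big).\tag{3}$$
Given $W$, put $S=(gI+R^\top WR)/m$. DAG-Wishart conjugacy [3, 15] gives, before truncation and independently over $j$,
$$mS_{jj|\mathrm{pa}_j}/D_{jj}\sim\chi^2_{m+a+|\mathrm{pa}_j|-2},\qquad L_{\mathrm{pa}_j,j}\mid D_{jj}\sim N\big(-S_{\mathrm{pa}_j}^{-1}S_{\mathrm{pa}_j,j},\ D_{jj}S_{\mathrm{pa}_j}^{-1}/m\big).\tag{4}$$
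Up to a factor free of $\mathcal D$, the corresponding marginal likelihood is
$$p(R\mid W,\mathcal D)\propto\prod_j\frac{\Phi(\mathrm{fa}_j)}{\Phi(\mathrm{pa}_j)},\qquad \Phi(J)=|mS_J|^{-\frac{m+a+|J|-3}2}\prod_{i=0}^{|J|-1}g^i\,\frac{\Gamma(\frac{m+a+i-2}2)}{\Gamma(\frac{a+i-2}2)}.\tag{5}$$

## 3. Theoretical properties: Deconfounding, network discovery and optimality

We first show that the update of $W$ removes the confounding. We then prove consistency of the posterior on graphs, and finally show that its detection boundary cannot be improved.

Fix $\delta\in(0,1/20]$ and put
$$\Lambda=\log(q/\delta),\qquad \rho_k=\sqrt{\Lambda/m_k}+\zeta_k/\alpha .$$
Unless stated otherwise, constants $C,c$ depend only on $(d,\kappa,a,g)$, and in particular not on $\alpha$.

For one group, define
$$G(\Omega)=R^\top(\nu I+R\Omega R^\top)^{-1}R,\qquad \bar S(\Omega)=\frac{\nu+q}{m}\,G(\Omega).$$
By (3), $\bar S(\Omega)$ is the conditional posterior mean of $R^\top WR/m$. At $\Omega=I$ it is the spectral shrinkage known as the lava transform [6, 9].

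**Proposition 1** (Deconfounding). *Assume (A1) and $\rho\le\alpha\le1/12$. There is a nonrandom $c_*\in[1/2,2]$ such that, with $\Sigma_*=c_*\Sigma$ and $\Omega_*=\Sigma_*^{-1}$, the bounds*
$$\|\bar S(\Omega_*)-\Sigma_*\|_{\max}\le C\rho,\qquad \sup_{\Omega\in\mathcal O}\max_j\frac{\nu}{m}\|G(\Omega)e_j\|^2\le C\alpha$$
*hold with probability at least $1-\delta/2$.*

*Proof.* See Supplementary Material, Section S2. □

The first bound says that a multiple of the true covariance is nearly a fixed point of the update. The multiple has no effect on the graph. The second bound implies that an error in $\Omega$ is damped by a factor of order $\alpha$ when it passes through $W$. Together they lead to our main result.

**Proposition 2** (Posterior graph consistency under hidden confounding). *There is $\alpha_0=\alpha_0(d,\kappa,a,g)>0$, and for each $\alpha\in(0,\alpha_0]$ a constant $C_0=C_0(d,\kappa,a,g,\alpha)$, with the following property. Let $q,m_0,m_1,F_0,F_1$ be arbitrary. Assume (A1), (A2) and*
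$$C_0\,\rho_k\le\tau_k\le\lambda_k/2,\qquad k=0,1.$$
*Then both statements below hold with probability at least $1-\delta$.*

*(i) Under (2), simultaneously for all pairs in $\mathcal S$ outside $[\mathcal D_0^0]\times[\mathcal D_1^0]$,*
$$\frac{p(\mathcal D_0,\mathcal D_1\mid R_0,R_1)}{p(\mathcal D_0^0,\mathcal D_1^0\mid R_0,R_1)}\le\exp\Big\{-\frac1{8\kappa}\sum_{k=0}^1m_k\tau_k^2\,\Delta_k(\mathcal D_k)\Big\}\le\frac\delta q .$$

*(ii) Under the class-level prior, $[\mathcal D_0^0]\times[\mathcal D_1^0]$ has posterior probability at least $1-\delta$.*

*Proof.* See Supplementary Material, Section S3. □

In the setting of [15], the numbers of nodes and covariates are fixed, $d=q-1$ and $\zeta_k=0$. The polynomially vanishing edge probabilities used there give $\tau_k^2\asymp\log m_k/m_k$. Letting $\delta\to0$ slowly in (i) yields the posterior ratio consistency of their Proposition 4, now for the enlarged prior.

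Beyond that setting, $q$ may grow almost exponentially in the sample sizes, and the group sizes may be in any ratio. Hidden confounding leaves the order of the boundary unchanged as long as $\zeta_k\lesssim\sqrt{\Lambda/m_k}$. In that regime $\tau_k$ can be a large multiple of $\sqrt{\Lambda/m_k}$, and the prior needs no estimate of the number or strength of the confounders.

The next result concerns either group, with the law of the other held fixed. Call a procedure *reliable* on a set of models if it returns the true equivalence class with probability at least $1-\delta$ under each of them.

**Proposition 3** (Optimality of the detection boundary). *Fix any observed design with $m\ge\Lambda$.*

*(i) Let $\bar\zeta\in[0,1]$ and $\lambda\le(\sqrt{\Lambda/m}+\bar\zeta)/18$. No procedure is reliable on the models satisfying (A1), (A2) and $\zeta\le\bar\zeta$.*

*(ii) For $\gamma>0$, define $\zeta^{(\gamma)}$ by (1) with $\gamma(m+q)$ in place of $m+q$. No procedure is reliable on the models satisfying (A1), (A2) with $\lambda=1/6$, and $\zeta^{(\gamma)}\le101\gamma$.*

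*Proof.* See Supplementary Material, Section S4. □

Take $\alpha=\alpha_0$ and $\tau=C_0(\sqrt{\Lambda/m}+\bar\zeta/\alpha_0)$ in Proposition 2. Together with part (i), this shows that the minimax detection boundary over $\{\zeta\le\bar\zeta\}$ is
$$\lambda\asymp\sqrt{\frac{\log(q/\delta)}m}+\bar\zeta$$
whenever the right side is below a small constant, and that the posterior attains it. Part (ii) justifies the weight $m+q$ in Definition 2.1. With any weight of smaller order, the index could tend to zero while edges of constant strength remain undetectable.

## 4. Examples

### 4.1. Linear confounders of arbitrary strength

Let $f(x,h)=\Gamma h$, where $\Gamma$ has rank $r\ge1$. Let $P$ project on its column space, and let $\mu=(q/r)\max_jP_{jj}$ be the coherence of that space. The choice $b=Pe_j$ in (1) gives
$$\zeta\le\mu r\Big(\frac1m+\frac1q\Big).$$
This bound involves neither the values $h_i$ nor the singular values of $\Gamma$. Pervasive confounders may coexist with confounders too weak for principal components to detect.

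For bounded $\mu$, the posterior succeeds at signal strength of order
$$\sqrt{\Lambda/m}+r/\min(m,q).$$
When $q\ge m$, up to $\sqrt{m\Lambda}$ hidden confounders therefore cost only a constant factor. For fixed $\lambda$, their number may be a small constant fraction of $\min(m,q)$. This order is optimal, since the construction for Proposition 3(ii) has $r=\min(m,q)$ and bounded $\mu$.

Peluso and Mira [15] suggest letting the confounders enter the structural equations, where they make the errors correlated. With direct loadings $\Gamma$ and true Cholesky factor $L$, this means $f=L^{-\top}\Gamma h$. Taking $b=LPL^{-1}e_j$ gives the same bound on $\zeta$, multiplied by $\|L\|^2\max_j\|L^{-1}e_j\|_1^2$.

### 4.2. Nonlinear confounding of full rank

Place the nodes on a regular grid $t_1,\dots,t_q$ in $[0,1]^s$, as in imaging data. Let coordinate $j$ of $f$ be $\varphi(x,h,t_j)$, where
$$|\varphi(x,h,t)-\varphi(x,h,t')|\le\|t-t'\|^\beta,\qquad 0<\beta\le1.$$
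The dependence on $(x,h)$ is unrestricted, and $F$ may have full rank.

Suppose that $m$ is at least half the group size. Let $b$ average the nodes within distance $u\le1$ of $t_j$, of which there are at least $c_squ^s$. Then $\zeta\le2u^{2\beta}+C_su^{-s}(1/m+1/q)$, and optimizing over $u$ gives
$$\zeta\le C_s'\min(m,q)^{-2\beta/(2\beta+s)}.$$
For fixed $\lambda$, the graphs are thus recovered whenever $m,q\to\infty$ and $\log q=o(m)$. The posterior does not use the locations $t_j$.

## 5. Conclusions and further developments

One additional conjugate layer extends Bayesian learning of control and treatment networks to hidden confounders. The posterior is consistent in high dimensions and attains the minimax detection boundary.

The theory assumes Gaussian errors, a fixed degree bound and a known bound on the spectrum of $\Sigma_k$. The constants have not been optimized, and we have not studied the mixing of samplers based on (3)–(5). Optimality refers to the classes $\{\zeta\le\bar\zeta\}$, and narrower classes may admit smaller boundaries. Finally, the results concern the networks only, since the average treatment effect is not identified in this model without further assumptions.

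## Supplementary Material

We drop the group index and use three standard facts (see [4]).

- A 1-Lipschitz function of a standard Gaussian vector has variance at most one. It deviates from its mean by more than $x$ with probability at most $2e^{-x^2/2}$.
- For real $k>0$, each of the events $\chi^2_k>k+2\sqrt{kx}+2x$ and $\chi^2_k<k-2\sqrt{kx}$ has probability at most $e^{-x}$.
- An $m\times q$ standard Gaussian matrix $N$ satisfies $\mathbb E\|N\|^4\le C(m+q)^2$.

### S1. Comparison of two graphs

**Lemma 1.** *Let $d_0\ge1$ bound the degrees of $\mathcal D^0$. Suppose that $|\mathrm{corr}_\Sigma(i,j\mid J)|\ge\lambda'$ whenever $|J|\le d$, $i,j\notin J$, and one of the following holds in $\mathcal D^0$:*

- *$i$ and $j$ are adjacent;*
- *$i-l-j$ is an unshielded triple, and $l\in J$ if and only if $l$ is a collider in it.*

*Then (A2) holds with $\lambda=\lambda'/(2d_0)$.*

*Proof.* Fix a topological order of $\mathcal D$, with predecessor sets $\mathrm{pr}_j$. Then
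$$K(\mathcal D)=\sum_j\log(\Sigma_{jj|\mathrm{pa}_j}/\Sigma_{jj|\mathrm{pr}_j}),$$
and every term is nonnegative. Let $u$ count the adjacencies of $\mathcal D^0$ missing from $\mathcal D$. Let $v$ count the triples that are unshielded in both graphs and have different collider status.

Charge each such pair or triple to its later endpoint $j$, and call the other endpoint $i$. For a triple, $l\in\mathrm{pa}_j$ exactly when $l$ is a noncollider in $\mathcal D$, that is, a collider in $\mathcal D^0$. In both cases, then, $|\mathrm{corr}(i,j\mid\mathrm{pa}_j)|\ge\lambda'$, and the $j$th term is at least $-\log(1-\lambda'^2)\ge\lambda'^2$.

A node is charged at most $d_0^2$ times, so $u+v\le d_0^2K(\mathcal D)/\lambda'^2$. The graph $\mathcal D$ has $u+|\mathcal D|-|\mathcal D^0|$ extra adjacencies. Hence $\Delta(\mathcal D)\le4u+v+2(|\mathcal D|-|\mathcal D^0|)$, and (A2) follows because $\kappa\ge2$. □

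Now fix $\mathcal D\in\mathcal G_d$ and $\Sigma_*=c_*\Sigma$ with $c_*\in[1/2,2]$. This rescaling does not change $K(\mathcal D)$.

For positive definite $M$, let $l_j(M)$ be $M_{jj|\mathrm{pa}_j}^{-1/2}$ times the vector that equals $1$ at $j$, $-M_{\mathrm{pa}_j}^{-1}M_{\mathrm{pa}_j,j}$ on $\mathrm{pa}_j$, and $0$ elsewhere. Block inversion gives
$$l_j(M)l_j(M)^\top=[M_{\mathrm{fa}_j}^{-1}]-[M_{\mathrm{pa}_j}^{-1}],$$
where the brackets denote padding with zeros. Put
$$H=\sum_jl_j(\Sigma_*)l_j(\Sigma_*)^\top-\Omega_*,\qquad J_j=\mathrm{fa}_j(\mathcal D)\cup\mathrm{fa}_j(\mathcal D^0),\qquad s_j=\|(S-\Sigma_*)_{J_j}\|_{\max}.$$
Each $J_j$ has at most $2d+1$ elements, and each node lies in at most $2d+1$ of these sets.

**Lemma 2.** *Under (A1), $\|H\|_F^2\le CK(\mathcal D)$. There is a set $\mathcal N$ of at most $(2d+1)\Delta(\mathcal D)$ nodes such that $H$ is supported on $\bigcup_{j\in\mathcal N}J_j\times J_j$ and, whenever $\|S-\Sigma_*\|_{\max}\le1/\{4\kappa(d+1)\}$,*
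$$\log\frac{p(R\mid W,\mathcal D)}{p(R\mid W,\mathcal D^0)}\le-\frac{3m}8K(\mathcal D)-\frac{|\mathcal D|-|\mathcal D^0|}2\log m+C\Delta(\mathcal D)+Cm\sum_{j\in\mathcal N}s_j^2 .$$

*Proof.* For a scalar- or matrix-valued set function $\phi$, write
$$\phi[\mathcal D]=\sum_j\{\phi(\mathrm{fa}_j)-\phi(\mathrm{pa}_j)\},$$
as in the theory of imsets [20]. Equivalent DAGs are connected by reversals of covered edges, meaning edges $i\to j$ with $\mathrm{pa}_j=\mathrm{fa}_i$ [10]. Such a reversal leaves $\phi[\mathcal D]$ unchanged.

Delete the discrepant nodes from $\mathcal D$ and from $\mathcal D^0$. The two induced graphs have the same skeleton and v-structures, and hence the same value of $\phi[\cdot]$. Let $\mathcal N$ consist of the discrepant nodes and their children in either graph. The deletion affects only the terms indexed by $\mathcal N$. Therefore
$$\phi[\mathcal D]-\phi[\mathcal D^0]=\sum_{j\in\mathcal N}\big(\text{at most eight terms }\pm\phi(J)\big),\tag{6}$$
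where $J\subseteq J_j$, $|J|\le d+1$, and the signs and sets do not depend on $\phi$.

For $\phi(J)=[(\Sigma_*)_J^{-1}]$, the left side of (6) is $H$. This gives the support of $H$.

The matrix $\Omega_*+H$ is positive definite, has norm at most $2\kappa(d+1)$, and satisfies $\operatorname{tr}\{\Sigma_*(\Omega_*+H)\}=q$. Thus
$$K(\mathcal D)=-\log|\Omega_*+H|+\log|\Omega_*|+\operatorname{tr}(\Sigma_*H).$$
The second derivative of $-\log|\cdot|$ at $M$ in direction $H$ is at least $\|H\|_F^2/\|M\|^2$. Taylor's formula gives $\|H\|_F^2\le CK(\mathcal D)$.

For $|J|\le d+1$, the eigenvalues of $S_J$ lie in $[1/(4\kappa),4\kappa]$. Expand $\phi_S(J)=\log|S_J|$ to first order around $\Sigma_*$, and apply (6) to the remainders:
$$\begin{aligned}\phi_S[\mathcal D]-\phi_S[\mathcal D^0]&\ge K(\mathcal D)+\operatorname{tr}\{H(S-\Sigma_*)\}-C\sum_{j\in\mathcal N}s_j^2\\&\ge\tfrac34K(\mathcal D)-C'\sum_{j\in\mathcal N}s_j^2 .\end{aligned}$$
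The second step uses Cauchy–Schwarz on the support of $H$.

Finally, Stirling's formula in (5) gives, for a number $c_m$ free of $J$,
$$\log\Phi(J)=-\frac m2\phi_S(J)+c_m|J|-\frac12\binom{|J|}2\log m+O(1).$$
The functions $|J|$ and $\binom{|J|}2$ have $\phi[\mathcal D]=q$ and $\phi[\mathcal D]=|\mathcal D|$, respectively. By (6), the bounded remainders contribute at most $C\Delta(\mathcal D)$. □

### S2. Proof of Proposition 1

Write $\tilde R=R\Sigma^{-1/2}=\tilde F+N$, with $N$ standard Gaussian. Fix a nonzero $b$ of the form $e_i\pm e_j$, and put $v=\Sigma^{1/2}b/\|\Sigma^{1/2}b\|$. For $t\in[\nu/4,2\nu]$ define
$$\begin{aligned}V_t(M)&=v^\top M^\top(I+MM^\top/t)^{-1}Mv\\&=\min_w\{\|Mw\|^2+t\|v-w\|^2\}\\&=\max_u\{2u^\top Mv-\|u\|^2-\|M^\top u\|^2/t\}.\end{aligned}$$
For $c\in[1/2,2]$ we have
$$b^\top G\big((c\Sigma)^{-1}\big)b=(b^\top\Sigma b)\,V_{c\nu}(\tilde R)/\nu.\tag{7}$$

*Step 1: choice of $c_*$.* By rotational invariance,
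$$\mathbb EV_t(N)=q^{-1}\,\mathbb E\operatorname{tr}\{NN^\top(I+NN^\top/t)^{-1}\},$$
which does not depend on $v$. Since $x-x^2/t\le x/(1+x/t)\le x$ and $\mathbb E\operatorname{tr}\{(NN^\top)^2\}=mq(m+q+1)$,
$$m(1-6\alpha)\le\mathbb EV_t(N)\le m.\tag{8}$$
The continuous map $c\mapsto(\nu+q)\mathbb EV_{c\nu}(N)/(m\nu)$ therefore sends $[1/2,2]$ into itself. Let $c_*$ be a fixed point.

*Step 2: splitting the confounding.* Let $\Pi$ and $P$ project on the left and right singular vectors of $\tilde F$ whose squared singular values exceed $m+q$. Put
$$F'=\tilde F(I-P)=(I-\Pi)\tilde F,\qquad A=F'^\top F'+(m+q)P .$$
We have $\min(x,y)\le2x/(1+x/y)$ for positive $x,y$, and $\tilde F\tilde F^\top\succeq FF^\top/\kappa$. Hence $A\preceq2\kappa\,\Sigma^{-1/2}A_0\Sigma^{-1/2}$. The diagonal of $A_0$ is at most $m\zeta$, so
$$v^\top Av\le Cm\zeta,\qquad\operatorname{tr}A\le Cqm\zeta.\tag{9}$$

*Step 3: the bias is of second order.* The optimizers for $M=N$ are $w_0=(I+N^\top N/t)^{-1}v$ and $u_0=Nw_0$. They satisfy
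$$N^\top u_0=t(v-w_0),\qquad\|w_0\|\le1,\qquad\|u_0\|\le\|Nv\|.$$
For $M=\tilde R$, insert $w=(I-P)w_0$ in the minimum and $u=(I-\Pi)u_0$ in the maximum. Expanding the squares gives
$$\begin{aligned}V_t(\tilde R)-V_t(N)-2u_0^\top F'w_0&\le\|(F'-NP)w_0\|^2+t\|Pw_0\|^2,\\ V_t(\tilde R)-V_t(N)-2u_0^\top F'w_0&\ge-\|\Pi u_0\|^2-\|(F'-\Pi N)^\top u_0\|^2/t .\end{aligned}$$
The term $u_0^\top F'w_0$ is odd in $N$, so its mean is zero.

Let $\omega=1+\|N\|^2/(m+q)$, so that $\mathbb E\omega^2\le C$. The law of $N$ is invariant under left orthogonal maps, and under right orthogonal maps that fix $v$. These two invariances give
$$\mathbb E(\omega u_0u_0^\top)=m^{-1}\mathbb E(\omega\|u_0\|^2)\,I\preceq CI,\qquad\mathbb E(\omega w_0w_0^\top)\preceq C(vv^\top+I/q).$$
The upper remainder is at most $C\alpha^{-1}\omega\,w_0^\top Aw_0$. The lower remainder is, in absolute value, at most
$$C\omega\,u_0^\top\{\Pi+F'F'^\top/(m+q)\}u_0,$$
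and the matrix in braces has trace $\operatorname{tr}A/(m+q)$. By (9),
$$|\mathbb EV_t(\tilde R)-\mathbb EV_t(N)|\le Cm\zeta/\alpha .$$

*Step 4: concentration.* The minimum defining $V_t(M)$ can be restricted to $\|w\|\le1$, so $\sqrt{V_t(M)}$ is 1-Lipschitz in $M$ for the Frobenius norm. Also $\mathbb EV_t(\tilde R)\le Cm$ and $\Lambda\le m$. Gaussian concentration and a union bound show that, with probability at least $1-\delta/2$,
$$|V_t(\tilde R)-\mathbb EV_t(N)|\le Cm\rho\tag{10}$$
for all $b$ and both $t\in\{c_*\nu,c_*\nu/2\}$. The first claim follows from (7), the choice of $c_*$, and polarization.

*Step 5: the second claim.* Take $b=2e_j$ and $t=c_*\nu$, and let $\hat w$ be the minimizer for $\tilde R$. Then
$$G(\Omega_*)e_j=c_*\sqrt{\Sigma_{jj}}\;\Sigma^{1/2}(v-\hat w).$$
Use $\hat w$ as a trial vector at $t/2$. By (8), (10) and $\rho\le\alpha$,
$$\tfrac t2\|v-\hat w\|^2\le V_t(\tilde R)-V_{t/2}(\tilde R)\le Cm\alpha .$$
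This proves the claim at $\Omega_*$. For other $\Omega\in\mathcal O$, the resolvent identity gives
$$G(\Omega)-G(\Omega_*)=-G(\Omega)(\Omega-\Omega_*)G(\Omega_*).\tag{11}$$
Since $0\preceq G(\Omega)\preceq\Omega^{-1}\preceq4\kappa I$, we get $\|G(\Omega)e_j\|\le C\|G(\Omega_*)e_j\|$. □

### S3. Proof of Proposition 2

Take $\alpha_0\le1/12$ and $C_0\ge1/\alpha$, so that $\rho\le\alpha$. We will decrease $\alpha_0$ finitely many times and then increase $C_0$. Work on the event of Proposition 1, which does not involve any candidate graph, and fix $\mathcal D\in\mathcal G_d$.

*Step 1: the conditional law of $W$.* By Proposition 1 and (11),
$$\|\bar S(\Omega)-\Sigma_*\|_{\max}\le C\alpha\qquad\text{for all }\Omega\in\mathcal O.$$
By (3), $b^\top R^\top WRb/m$ is distributed as $b^\top\bar S(\Omega)b\cdot\chi^2_{\nu+q}/(\nu+q)$. Apply the chi-square bounds to all $b=e_i\pm e_j$, and note that $g/m\le g\rho$. For every $\Omega\in\mathcal O$ we obtain
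$$\|S-\bar S(\Omega)\|_{\max}\le C\rho\tag{12}$$
with conditional probability at least $1/2$.

Call $(W,\Omega)$ *typical* if $\Omega\in\mathcal O$ and (12) holds. For a suitable $C_1$, every typical pair has $W$ in the set
$$\mathcal T=\{W:\|S-\Sigma_*\|_{\max}\le C_1\alpha\}.$$
For small $\alpha_0$, Lemma 2 applies on $\mathcal T$. On this set $\|l_j(S)-l_j(\Sigma_*)\|\le Cs_j$, because $l_j$ is smooth on the compact convex set of family blocks with spectrum in $[1/(4\kappa),4\kappa]$.

*Step 2: the conditional law of $\Omega$.* Fix $W\in\mathcal T$ and consider the untruncated law (4). Then $\Omega=\sum_jl_jl_j^\top$, where the vectors $l_j=Le_j/\sqrt{D_{jj}}$ are independent.

By (4), $l_j$ is the sum of $(\chi^2_{m+a+|\mathrm{pa}_j|-2}/m)^{1/2}\,l_j(S)$ and a $N(0,S_{\mathrm{pa}_j}^{-1}/m)$ vector supported on $\mathrm{pa}_j$. Consequently,
$$\Pr\{\sqrt m\,\|l_j-l_j(S)\|>x\}\le Ce^{-cx^2}.$$
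Put $\xi_j=(\|l_j-l_j(S)\|-C_2\rho)_+$. Since $m\rho^2\ge\Lambda$, a large $C_2$ gives $\Pr(\sqrt m\,\xi_j>x)\le e^{-cx^2}/(2q)$ for all $x\ge0$. With $c_1=c/2$, it follows that
$$\Pr(\xi=0)\ge\tfrac12,\qquad\mathbb E\,e^{c_1m\|\xi\|^2}\le\Big(1+\frac1{2q}\Big)^q\le2.\tag{13}$$

If $\mathcal D=\mathcal D^0$, then $H=0$. By the degree bound, $\xi=0$ then implies $\|\Omega-\Omega_*\|\le C\alpha$. The spectrum of $\Omega_*$ lies in $[1/(2\kappa),2\kappa]$, so for small $\alpha_0$,
$$\Pr(\Omega\in\mathcal O\mid W,\mathcal D^0,R)\ge\tfrac12,\qquad W\in\mathcal T.\tag{14}$$

*Step 3: contraction.* Return to a general $\mathcal D$, and let $(W,\Omega)$ be typical with $\Omega=\sum_jl_jl_j^\top$ as above. Split $H=\sum_jH_j$ into pieces with disjoint supports contained in $J_j\times J_j$. Put $\eta_j=\|H_j\|_F$, so that $\|\eta\|^2\le CK(\mathcal D)$. Then
$$\Omega-\Omega_*=\sum_jM_j,\qquad M_j=l_jl_j^\top-l_j(\Sigma_*)l_j(\Sigma_*)^\top+H_j .$$
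The matrix $M_j$ is supported on $J_j\times J_j$. Since $\|l_j\|^2\le\|\Omega\|\le4\kappa$,
$$\|M_j\|_F\le C(s_j+\xi_j+\eta_j+\rho).$$
Every entry of $G(\Omega)M_jG(\Omega_*)$ in $J_i\times J_i$ is at most $\|M_j\|_FU_{ij}$ in absolute value, where
$$U_{ij}=\|G(\Omega)_{J_i,J_j}\|_F^2+\|G(\Omega_*)_{J_i,J_j}\|_F^2 .$$
The matrix $U$ is symmetric and nonnegative. By Proposition 1 and the bounded overlap of the sets $J_j$, its row sums are at most $C\alpha m/\nu$.

Now decompose
$$S-\Sigma_*=\{S-\bar S(\Omega)\}+\{\bar S(\Omega)-\bar S(\Omega_*)\}+\{\bar S(\Omega_*)-\Sigma_*\},$$
and bound the three terms by (12), (11) and Proposition 1, respectively. Coordinatewise, this gives
$$s\le C_3\rho\mathbf 1+T(s+\xi+\eta),\qquad T=C(\nu/m)U .$$
The row sums of $T$, and hence its operator norm, are at most $C_4\alpha\le1/2$.

Let $s'=(s-2C_3\rho\mathbf 1)_+$. Substituting $s\le s'+2C_3\rho\mathbf 1$ on the right yields $s'\le T(s'+\xi+\eta)$. Hence $\|s'\|\le2C_4\alpha(\|\xi\|+\|\eta\|)$, and
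$$\sum_{j\in\mathcal N}s_j^2\le C\rho^2\Delta(\mathcal D)+C\alpha^2\{K(\mathcal D)+\|\xi\|^2\}.$$

Insert this in Lemma 2, and recall (2) and $m\rho^2\ge1$. For small $\alpha_0$,
$$\begin{aligned}\log\frac{\theta^{|\mathcal D|}p(R\mid W,\mathcal D)}{\theta^{|\mathcal D^0|}p(R\mid W,\mathcal D^0)}\le{}&-\frac m2\Big\{\frac{K(\mathcal D)}2+\tau^2(|\mathcal D|-|\mathcal D^0|)\Big\}\\&+Cm\rho^2\Delta(\mathcal D)+c_1m\|\xi\|^2 .\end{aligned}$$
By (A2) and $\tau\le\lambda/2$, the expression in braces is at least $\tau^2\Delta(\mathcal D)/\kappa$. Put $\psi=\exp\{-m\tau^2\Delta(\mathcal D)/(4\kappa)\}$. For large $C_0$, every typical pair therefore satisfies
$$\theta^{|\mathcal D|}p(R\mid W,\mathcal D)\le\psi\,e^{c_1m\|\xi\|^2}\,\theta^{|\mathcal D^0|}p(R\mid W,\mathcal D^0).\tag{15}$$

*Step 4: integration.* The contribution of this group to the unnormalized posterior is
$$\pi(\mathcal D)=\theta^{|\mathcal D|}\iint\mathbf 1_{\mathcal O}(\Omega)\,p(R\mid W,\Omega)\,p(dW)\,p(d\Omega\mid\mathcal D).$$
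By Step 1, restricting the integral to typical pairs loses at most a factor two. Exchange the order of integration, and apply (15), (13) and (14) in turn:
$$\begin{aligned}\pi(\mathcal D)&\le2\int_{\mathcal T}\theta^{|\mathcal D|}p(R\mid W,\mathcal D)\,\Pr(\text{typical}\mid W,\mathcal D,R)\,p(dW)\\&\le2\psi\int_{\mathcal T}\theta^{|\mathcal D^0|}p(R\mid W,\mathcal D^0)\,\mathbb E\big(e^{c_1m\|\xi\|^2}\mid W,\mathcal D,R\big)\,p(dW)\\&\le4\psi\int_{\mathcal T}\theta^{|\mathcal D^0|}p(R\mid W,\mathcal D^0)\,p(dW)\ \le\ 8\psi\,\pi(\mathcal D^0).\end{aligned}$$

With probability at least $1-\delta$, this holds in both groups and for all graphs. Multiply the two bounds. At least one $\Delta_k$ is positive and $m_k\tau_k^2\ge C_0^2\Lambda$, so halving the exponent absorbs the factor $64$. This proves (i).

*Step 5: counting classes.* A class with $\Delta=u$ is determined by three choices:

- its discrepant nodes, in at most $q^u$ ways;
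- their neighbourhoods, in at most $q^{du}$ ways;
- the collider status of the unshielded triples that meet them, in at most $2^{2d^2u}$ ways.

There are thus at most $q^{4d^2u}$ such classes.

The proof of (i) applies with any equivalent true pair in the denominator. Hence (i) also bounds the ratios of class averages, which are the posterior odds under the class-level prior. For large $C_0$,
$$\sum_{u\ge1}q^{4d^2u}e^{-m_k\tau_k^2u/(8\kappa)}\le\delta/3,\qquad k=0,1.$$
The total odds against the true pair of classes are at most $(1+\delta/3)^2-1\le\delta$. This proves (ii). □

### S4. Proof of Proposition 3

We use the second moment method, together with the standard device of hiding variance in a Gaussian mean (see, for example, [18]).

Form $q'=\lfloor q/2\rfloor$ disjoint pairs of nodes, and fix $s\in(0,1/2]$. The *base model* has mean zero, and each pair has covariance $I_2+s\mathbf 1\mathbf 1^\top$ and one edge. Different pairs are independent, and any leftover node is an independent standard Gaussian. *Model $l$* replaces the covariance of pair $l$ by $I_2$ and removes its edge.

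All these models satisfy (A1), and by Lemma 1 they satisfy (A2) for $\lambda\le s/3$. Suppose that a reliable procedure exists, and let $\mathcal A$ be the event that it does not return the base class. Under the base model, $\Pr_0(\mathcal A)\le\delta$.

(i) The hypothesis implies $\lambda\le\sqrt{\Lambda/m}/12$ or $\lambda\le\bar\zeta/6$.

In the first case take $s=\sqrt{\Lambda/m}/4$. In model $l$, add the same vector $f\sim N(0,s(I-OO^\top))$ to both columns of pair $l$. This vector lies in the column space of $X$, so $\zeta=0$.

After an orthogonal change of coordinates, the resulting mixture differs from the base model only in $m$ independent coordinates. These have variance $1$ instead of $1+2s$. Under the base model, the likelihood ratios $Z_l$ are independent with mean one, and
$$\mathbb E_0Z_l^2=\Big\{\frac{(1+2s)^2}{1+4s}\Big\}^{m/2}\le e^{2ms^2}=e^{\Lambda/8}.$$
Reliability gives $\mathbb E_0(\bar Z\mathbf 1_{\mathcal A})\ge1-\delta$ for their average $\bar Z$. By Cauchy–Schwarz and $q'\ge q/3$,
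$$(1-\delta)^2\le\delta(1+e^{\Lambda/8}/q')\le\delta+3e^{-7\Lambda/8}.$$
This is false, because $\delta\le1/20$ and $\Lambda\ge\log40$.

In the second case take $s=\bar\zeta/2$. In model 1, add a hidden confounder $f\sim N(0,sI)$ to both columns of the first pair. The mixture now equals the base model. Taking $b=0$ in (1) gives $\zeta\le\|O^\top f\|^2/m$, which is at most $\bar\zeta$ with probability at least $1/2$ by Markov's inequality. Hence $\Pr_0(\mathcal A)\ge(1-\delta)/2>\delta$, a contradiction.

(ii) Take $s=1/2$. In both the base model and model 1, let the confounding matrix have independent $N(0,\sigma^2)$ entries. If $P$ projects on the row space of $F$, the choice $b=Pe_j$ gives
$$\zeta^{(\gamma)}\le\gamma(1+q/m)\max_jP_{jj}.$$
For $q\le100m$ this is at most $101\gamma$.

For $q>100m$, $P_{jj}$ is distributed as the fraction of the squared norm of a standard Gaussian $q$-vector carried by its first $m$ coordinates. The chi-square bounds give
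$$\Pr\Big(\max_jP_{jj}>10m/q\Big)\le qe^{-m}+qe^{-q/16}<\tfrac14 .$$

In either case, $\zeta^{(\gamma)}\le101\gamma$ with probability at least $3/4$. The procedure is therefore correct with probability at least $\tfrac34(1-\delta)>0.7$ under each of the two mixtures. Their total variation distance must then exceed $0.4$. But it tends to zero as $\sigma\to\infty$, a contradiction. □

## References

[1] Agrawal, R., Squires, C., Prasad, N., and Uhler, C. (2023). The DeCAMFounder: nonlinear causal discovery in the presence of hidden variables. *Journal of the Royal Statistical Society, Series B*, 85.

[2] Alaoui, A. and Mahoney, M. W. (2015). Fast randomized kernel ridge regression with statistical guarantees. *Advances in Neural Information Processing Systems*, 28.

[3] Ben-David, E., Li, T., Massam, H., and Rajaratnam, B. (2015). High dimensional Bayesian inference for Gaussian directed acyclic graph models. arXiv:1109.4371.

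[4] Boucheron, S., Lugosi, G., and Massart, P. (2013). *Concentration Inequalities*. Oxford University Press.

[5] Cao, X., Khare, K., and Ghosh, M. (2019). Posterior graph selection and estimation consistency for high-dimensional Bayesian DAG models. *The Annals of Statistics*, 47.

[6] Ćevid, D., Bühlmann, P., and Meinshausen, N. (2020). Spectral deconfounding via perturbed sparse linear models. *Journal of Machine Learning Research*, 21.

[7] Chandrasekaran, V., Parrilo, P. A., and Willsky, A. S. (2012). Latent variable graphical model selection via convex optimization. *The Annals of Statistics*, 40.

[8] Chang, H. and Taskin, F. (2026). Leveraging heterogeneity for identifiability: Bayesian order-based learning of multiple DAGs. arXiv:2605.15639.

[9] Chernozhukov, V., Hansen, C., and Liao, Y. (2017). A lava attack on the recovery of sums of dense and sparse signals. *The Annals of Statistics*, 45.

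[10] Chickering, D. M. (1995). A transformational characterization of equivalent Bayesian network structures. *Uncertainty in Artificial Intelligence*, 11.

[11] Dawid, A. P. (1981). Some matrix-variate distribution theory: notational considerations and a Bayesian application. *Biometrika*, 68.

[12] Fan, J., Liao, Y., and Mincheva, M. (2013). Large covariance estimation by thresholding principal orthogonal complements. *Journal of the Royal Statistical Society, Series B*, 75.

[13] Frot, B., Nandy, P., and Maathuis, M. H. (2019). Robust causal structure learning with some hidden variables. *Journal of the Royal Statistical Society, Series B*, 81.

[14] Peluso, S. and Consonni, G. (2020). Compatible priors for model selection of high-dimensional Gaussian DAGs. *Electronic Journal of Statistics*, 14.

[15] Peluso, S. and Mira, A. (2026). Structure learning and causal effect estimation from unbalanced groups. *Electronic Journal of Statistics*, 20:1549–1566.

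[16] Raskutti, G. and Uhler, C. (2018). Learning directed acyclic graph models based on sparsest permutations. *Stat*, 7.

[17] Shah, R. D., Frot, B., Thanei, G.-A., and Meinshausen, N. (2020). Right singular vector projection graphs: fast high dimensional covariance matrix estimation under latent confounding. *Journal of the Royal Statistical Society, Series B*, 82.

[18] Shen, Y., Gao, C., Witten, D., and Han, F. (2020). Optimal estimation of variance in nonparametric regression with random design. *The Annals of Statistics*, 48.

[19] Stegle, O., Lippert, C., Mooij, J., Lawrence, N., and Borgwardt, K. (2011). Efficient inference in matrix-variate Gaussian models with iid observation noise. *Advances in Neural Information Processing Systems*, 24.

[20] Studený, M. (2005). *Probabilistic Conditional Independence Structures*. Springer.

[21] Uhler, C., Raskutti, G., Bühlmann, P., and Yu, B. (2013). Geometry of the faithfulness assumption in causal inference. *The Annals of Statistics*, 41.

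[22] Verma, T. and Pearl, J. (1990). Equivalence and synthesis of causal models. *Uncertainty in Artificial Intelligence*, 6.

[23] Zhou, Q. and Chang, H. (2023). Complexity analysis of Bayesian learning of high-dimensional DAG models and their equivalence classes. *The Annals of Statistics*, 51.
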